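# A short convergence proof for branch-and-bound in adaptive robust optimization with objective uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Detienne, Lefebvre, Malaguti and Monaci proposed a branch-and-bound algorithm for two-stage robust problems with uncertain costs and mixed-integer decisions. We give a short, self-contained proof of its convergence. We work in their setting: compact feasible sets, complete recourse, a bounded convex uncertainty set, a separable concave-convex objective with real-valued factors satisfying sign conditions, and exactly solved node problems. A single supergradient replaces the minimax theorem, Fenchel duality and conjugate calculus. A single valid inequality replaces the analysis of a limit node. It follows that the algorithm either stops with a solution that is optimal within the chosen tolerance, or generates an infinite branch whose first-stage accumulation points are all optimal. The original continuity hypothesis on the reformulated objective is not needed. With a positive tolerance, the algorithm stops if the worst-case cost is continuous at its minimizers. An example shows that this last condition cannot be dropped.

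**Keywords:** two-stage robust optimization, convex hull relaxation, spatial branching, convergence, valid inequalities

## 1 Introduction

In two-stage robust optimization (Ben-Tal et al 2004), a decision $x$ is fixed first, an adversary then selects a scenario $\xi$, and a recourse decision $y$ is taken last. When the scenario affects only the costs, the problem reads

$$
v^*=\inf_{x\in\mathcal X}G(x),\qquad G(x)=\sup_{\xi\in\Xi}\ \min_{y\in\mathcal Y(x)}f(\xi,x,y).\tag{2SRO}
$$

If $y$ has integer components, $G$ may be nonconvex and discontinuous.

Exact methods for linear problems with binary linking variables were given by Kämmerling and Kurtz (2020) and Arslan and Detienne (2022). Detienne et al (2021) treated convex constraints and mixed-integer variables in both stages. Following work on stochastic programs by Sherali and Zhu (2006) and Li and Grossmann (2019), they convexify the joint feasible set over a box of first-stage decisions and branch on $x$ only.

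Their main theorem (Proposition 3 there) assumes that the reformulated objective is continuous. It says that the algorithm either stops or produces an infinite sequence of nodes whose solutions converge to an optimum. Their Proposition 4 adds that, with a positive tolerance, such a limit is a discontinuity point of $G$. The abstract of the revised version (Detienne et al 2024) announces asymptotic convergence in general and finite convergence for an integer first stage. All our references and comparisons concern the 2021 text; we have not consulted the proofs of the revision.

The original proof has two parts.

- The lower bounds are justified by the minimax theorem of Perchet and Vigeral (2015), Fenchel's duality theorem and the formula for the conjugate of a sum.
- Convergence is obtained by forming the limit of the boxes and the relaxation over that limit box. One shows that the node solutions, auxiliary variables included, converge to an optimum of this relaxation, and then applies a separate exactness result for vertices.

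We replace each part with one short lemma. Lemma 1 reads the recourse mixture and all the dual multipliers off one supergradient. Lemma 2 uses the fact that *the $\ell_1$-distance to a vertex of a box is an affine function on that box*. An inequality involving this distance therefore survives convexification, and it bounds the error of every node directly. The proof of convergence then needs no limit box, no limit problem, no bound on the auxiliary variables and no continuity of the reformulated objective. Under the assumptions of Section 2, Theorem 1 yields both propositions, as well as finite convergence for an integer first stage.

The ingredients have precedents. Lemma 1 is an instance of the perturbation method of Rockafellar (1974), and Fenchel reformulations of robust problems were developed by Ben-Tal et al (2015). The inequality in Lemma 2 is a reverse-norm cut, as used by Ahmed et al (2022) for Lipschitz value functions. At a vertex of the unit cube, such a cut becomes the linear cut of Laporte and Louveaux (1993); see Deng and Xie (2024). Splitting a box at the relaxed solution goes back to Falk and Soland (1969), and it is classical that the splitting points approach vertices (see Tuy 1998). Our contribution is the combination of these ideas into a shorter proof.

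Section 2 states the assumptions. Section 3 describes the algorithm and proves its convergence. Section 4 shows by an example that two natural strengthenings are false.

**Notations** The symbol $\|\cdot\|$ denotes the $\ell_1$-norm. The support function of $\Xi$ is $\delta^*(v|\Xi)=\sup_{\xi\in\Xi}v^T\xi$, and the concave conjugate of $g$ is $g_*(v)=\inf_\zeta\{v^T\zeta-g(\zeta)\}$. We use three textbook facts about finite-dimensional spaces (Rockafellar 1970):

- a real-valued concave function on the whole space is continuous and has a supergradient at every point;
- the convex hull of a compact set is compact;
- a point outside a closed convex set can be strongly separated from it.

## 2 Problem description

The indices of $x\in\mathbb R^n$ are partitioned into $I_B$ (binary or general integer variables) and $I_C$ (continuous variables). Let $[l,u]$ be a bounded box with $l_j,u_j$ integer for $j\in I_B$, and let

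$$
D=\{x\in[l,u]: x_j\in\mathbb Z\ \ \forall j\in I_B\},\qquad 
\mathcal X=\overline{\mathcal X}\cap D,\qquad 
\Gamma=\{(x,y):x\in D,\ y\in\mathcal Y(x)\},
$$

where $\overline{\mathcal X}$ is the continuous relaxation of the first-stage set.

**Assumption 1** (Compactness) *The sets $\overline{\mathcal X}$ and $\Gamma$ are compact, and $\mathcal X\neq\emptyset$. The set $\Xi\subset\mathbb R^m$ is nonempty, bounded and convex.*

**Assumption 2** (Complete recourse) *$\mathcal Y(x)\ne\emptyset$ for all $x\in\mathcal X$.*

**Assumption 3** (Separability) *The objective is*
$$f(\xi,x,y)=w(\xi)^T\varphi(x,y)=\sum_{i=1}^q w_i(\xi)\varphi_i(x,y),$$
*where each $w_i$ is concave, each $\varphi_i$ is convex, and all are real-valued on the whole space. If $w_i$ is not affine, then $\varphi_i\ge0$ on $\Gamma$. If $\varphi_i$ is not affine, then $w_i\ge0$ on $\Xi$.*

*Remark 1* These hypotheses hold in the setting of Detienne et al (2021). Assumption 3 is their Assumption 5 together with their Remark 3. Closedness of the feasible sets is not listed among their assumptions, but it is invoked in their convergence proof. Given closedness, $\Gamma$ is compact in their setting. Indeed, it is a closed subset of a closed convex set in which $x$ is bounded and some fibre $\{x=\bar x\}$ is nonempty and bounded, and such a set has no direction of recession. Convexity of the constraints is not used below.

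As in the original paper, the values of $\varphi$ are stored in epigraph variables $t$. Put

$$
C=\{r\in\mathbb R^q_+: r_i=0\text{ whenever }\varphi_i\text{ is affine}\},\qquad
\mathcal Y'(x)=\{(\varphi(x,y)+r,\ y): y\in\mathcal Y(x),\ r\in C\}.
$$

By Assumption 3,

$$
w(\xi)^Tr\ge0\qquad\forall \xi\in\Xi,\ r\in C.\tag{1}
$$

## 3 Analysis of the branch-and-bound algorithm

Assumptions 1–3 are in force throughout this section.

### 3.1 Problem reformulation

For $t\in\mathbb R^q$ and $V=(v^1,\dots,v^q)$ with $v^i\in\mathbb R^m$, the reformulated objective of Detienne et al (2021) is

$$
F(t,V)=\delta^*\Big(\sum_i v^i\,\Big|\,\Xi\Big)-\sum_i(t_iw_i)_*(v^i).
$$

We have substituted out their variable equal to $\sum_i v^i$. Expanding the definitions, and writing the variable of the $i$th conjugate as $\xi+d^i$, gives

$$
F(t,V)=\sup_{\xi\in\Xi,\ d^1,\dots,d^q\in\mathbb R^m}\ \sum_i\big[t_iw_i(\xi+d^i)-(v^i)^Td^i\big].\tag{2}
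$$

The choice $d=0$ shows that

$$
F(t,V)\ge w(\xi)^Tt\qquad\forall\xi\in\Xi.\tag{3}
$$

**Lemma 1** (Duality) *Let $T\subset\mathbb R^q$ be nonempty and compact, with $t_iw_i$ concave for all $t\in T$ and all $i$. There exist $\hat t\in\operatorname{conv}(T)$ and $\hat V$ such that*

$$
F(\hat t,\hat V)\le g:=\sup_{\xi\in\Xi}\min_{t\in T}w(\xi)^Tt .
$$

*Proof* Write $\mu(r)=\min_{t\in T}r^Tt$ and $w(\xi;d)=(w_i(\xi+d^i))_{i}$, and let

$$
P(s,d)=\sup_{\xi\in\Xi}\mu\big(s+w(\xi;d)\big).
$$

The function under the supremum is a minimum of functions that are jointly concave in $(\xi,s,d)$. Since $\Xi$ is convex, $P$ is concave. It is finite because $T$ and $\Xi$ are bounded and $w$ is continuous. Let $(\hat t,\hat V)$ be a supergradient of $P$ at the origin, where $P=g$. For any $r\in\mathbb R^q$, $\xi\in\Xi$ and $d$, the choice $s=r-w(\xi;d)$ gives

$$
\mu(r)\le P(s,d)\le g+\hat t^T\big(r-w(\xi;d)\big)+\sum_i(\hat v^i)^Td^i .
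$$

By (2), this means that

$$
F(\hat t,\hat V)+\mu(r)-r^T\hat t\le g\qquad\forall r\in\mathbb R^q.
$$

Taking $r=0$ gives $F(\hat t,\hat V)\le g$. If $\hat t\notin\operatorname{conv}(T)$, then $\mu(r)>r^T\hat t$ for some $r$, and large multiples of this $r$ violate the last display. □

**Proposition 1** (Deterministic reformulation) *For every $x\in\mathcal X$,*

$$
G(x)=\min_{t,y,V}\{F(t,V):(t,y)\in\operatorname{conv}(\mathcal Y'(x))\}.\tag{4}
$$

*Proof* Let $T=\{\varphi(x,y):y\in\mathcal Y(x)\}$. The vectors $t$ that are feasible in (4) form the set $\operatorname{conv}(T)+C$. By (3) and (1), each has $F(t,V)\ge G(x)$ for all $V$. Lemma 1 provides one with $F(t,V)\le G(x)$ for some $V$. □

### 3.2 Relaxation

A node $p$ is a box $[l^p,u^p]\subseteq[l,u]$ with integer bounds on the coordinates in $I_B$. Let

$$S^p=\{(x,t,y):x\in D\cap[l^p,u^p],\ (t,y)\in\mathcal Y'(x)\}.$$

The lower-bounding problem of the node is

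$$
L^p=\min\{F(t,V): x\in\overline{\mathcal X},\ (x,t,y)\in\operatorname{conv}(S^p)\},\tag{LB$^p$}
$$

with $L^p=+\infty$ if it is infeasible. Since $\{x\}\times\mathcal Y'(x)\subseteq S^p$ for $x\in\mathcal X\cap[l^p,u^p]$, Proposition 1 gives

$$
L^p\le G(x)\qquad\forall x\in\mathcal X\cap[l^p,u^p].\tag{5}
$$

*Remark 2* If (LB$^p$) is feasible, its minimum is attained. For feasible $t$, Lemma 1 with $T=\{t\}$ and (3) give $\min_VF(t,V)=\sup_{\xi\in\Xi}w(\xi)^Tt$. This function of $t$ is continuous and, by (1), nondecreasing along $C$. Moreover, $\operatorname{conv}(S^p)$ is the sum of a compact set and $\{0\}\times C\times\{0\}$.

For a feasible node, let $(x^p,t^p,y^p,V^p)$ be any optimal solution, and set

$$
\theta^p_j=\min\{x^p_j-l^p_j,\ u^p_j-x^p_j\},\qquad \theta^p=\sum_j\theta^p_j .
$$

Thus $\theta^p$ is the distance from $x^p$ to the nearest vertex of the box.

**Lemma 2** (Vertex inequality) *Let $\bar x\in\mathcal X$, and let $\lambda$ be a linear function with $\lambda>c$ on $\mathcal Y'(\bar x)$. There is a constant $K\ge0$ such that every feasible node $p$ satisfies*

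$$
\lambda(t^p,y^p)\ge c-K\big(\|x^p-\bar x\|+2\theta^p\big).\tag{6}
$$

*In particular, for every $c<G(\bar x)$ there is a constant $K\ge 0$ such that every feasible node $p$ satisfies*

$$
L^p\ge c-K\big(\|x^p-\bar x\|+2\theta^p\big).\tag{7}
$$

*Proof* The set $\{(x,y)\in\Gamma:\lambda(\varphi(x,y),y)\le c\}$ is compact and has no point with $x=\bar x$. On this set, the quotient $(c-\lambda(\varphi(x,y),y))/\|x-\bar x\|$ is therefore bounded by some $K\ge0$. Also, $\lambda$ is nondecreasing along $C$, because it is bounded below on $\mathcal Y'(\bar x)$.

Let $a$ be a vertex of $[l^p,u^p]$ nearest to $x^p$. Every $(x,t,y)\in S^p$ satisfies

$$
\lambda(t,y)\ \ge\ c-K\|x-\bar x\|\ \ge\ c-K\|x-a\|-K\|a-\bar x\| .
$$

The last expression is affine in $x$ on the box, since no $x_j-a_j$ changes sign there. Hence the inequality between the outer terms holds on $\operatorname{conv}(S^p)$. Evaluating it at $(x^p,t^p,y^p)$ gives (6), because $\|x^p-a\|=\theta^p$ and $\|a-\bar x\|\le\theta^p+\|x^p-\bar x\|$.

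For (7), choose $\xi\in\Xi$ with $\min_{y\in\mathcal Y(\bar x)}f(\xi,\bar x,y)>c$, and take $\lambda(t,y)=w(\xi)^Tt$. Then $\lambda>c$ on $\mathcal Y'(\bar x)$ by (1), and $L^p\ge\lambda(t^p,y^p)$ by (3). □

### 3.3 Enumerative algorithm

Fix a tolerance $\varepsilon\ge0$. The algorithm keeps the cost $U$ of an incumbent, initially $+\infty$, and a list of labelled open nodes, initially $[l,u]$ with label $-\infty$. While the list is nonempty, it removes a node $p$ of smallest label and processes it as follows.

1. **Bounding.** Solve (LB$^p$). Discard $p$ if $L^p\ge U-\varepsilon$.
2. **Evaluation.** If $x^p\in\mathcal X$, compute $G(x^p)$ by (4), and make $x^p$ the incumbent if $G(x^p)<U$. Discard $p$ if now $L^p\ge U-\varepsilon$.
3. **Branching.** If $\theta_j^p>0$ for some $j\in I_B$, split such a coordinate into $x_j\le\lfloor x^p_j\rfloor$ and $x_j\ge\lfloor x^p_j\rfloor+1$. Otherwise take $j\in I_C$ with largest $\theta^p_j$, and split into $x_j\le x_j^p$ and $x_j\ge x_j^p$. Both children enter the list with label $L^p$.

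Heuristics may also improve the incumbent at any time.

This is the algorithm of Detienne et al (2021), whose separate rule for vertex solutions is contained in Steps 1 and 2. Indeed, if $\theta^p=0$, then $x^p\in\mathcal X$, and (7) with $\bar x=x^p$ gives $L^p\ge G(x^p)$, so the node is discarded. As in their convergence statements, node problems are solved exactly.

### 3.4 Convergence

**Theorem 1** (Convergence) *Let Assumptions 1–3 hold and let $\varepsilon\ge0$.*

1. *If the algorithm stops, its incumbent has cost at most $v^*+\varepsilon$.*
2. *Otherwise the tree has an infinite branch. Along every infinite branch, $L^p\to v^*$, the sequence $(x^p)$ has accumulation points, and each of them is an optimal solution of* (2SRO).
3. *Every such accumulation point $x^*$ satisfies $\liminf_pG(x^p)\ge G(x^*)+\varepsilon$ along the branch. Thus, if $\varepsilon>0$, the function $G:\mathcal X\to\mathbb R$ is discontinuous at $x^*$.*

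*In particular, the algorithm stops if $\varepsilon>0$ and $G$ is continuous at each of its minimizers. It also stops, for any $\varepsilon\ge0$, if $I_C=\emptyset$.*

*Proof* By (5), each iteration preserves the following property:

> (∗) for every $x\in\mathcal X$, either $U-\varepsilon\le G(x)$, or $x$ lies in an open node whose label is at most $G(x)$.

When the list is empty, (∗) gives part 1.

If the algorithm does not stop, its tree is infinite and binary, so it has an infinite branch. Take any such branch and number its nodes $p=0,1,\dots$. The boxes are nested, so $L^p$ is nondecreasing. When node $p+1$ is selected, its label $L^p$ is the smallest in the list. That node is not discarded, so $L^p\le L^{p+1}<U-\varepsilon$. Either alternative of (∗) now gives $L^p\le G(x)$ for all $x\in\mathcal X$. Hence $L^p\le v^*$.

An integer branching shortens a side of the box by at least $1$, so the branch contains finitely many of them. After the last one, $x^p\in\mathcal X$, and each branching shortens a side by at least $\max_j\theta^p_j\ge\theta^p/n$. The sides have finite total length, so $\theta^p\to0$. This also shows that an infinite branch requires $I_C\ne\emptyset$.

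Since $\mathcal X$ is compact, $(x^p)$ has accumulation points, and they lie in $\mathcal X$. Let $x^*$ be one of them. Apply (7) with $\bar x=x^*$ along a subsequence converging to $x^*$. This gives $\lim_pL^p\ge c$ for every $c<G(x^*)$, and so

$$
v^*\le G(x^*)\le\lim_pL^p\le v^*.
$$

This proves part 2. For large $p$ we have $x^p\in\mathcal X$, and the node survives Step 2, so $G(x^p)>L^p+\varepsilon$. Letting $p\to\infty$ proves part 3. □

Passing to a convergent subsequence of the branch gives the sequence of nodes in Proposition 3 of Detienne et al (2021), and part 3 gives their Proposition 4. Their proof also deals with the limits of the auxiliary variables. Theorem 1 does not need these limits, but Lemma 2 covers them too.

**Corollary 1** (Auxiliary variables) *Along an infinite branch, every accumulation point $(x^*,t^*,y^*,V^*)$ of the node solutions minimizes $F(t,V)$ subject to $x\in\mathcal X$ and $(t,y)\in\operatorname{conv}(\mathcal Y'(x))$. The node solutions along the branch are bounded if no $w_i$ vanishes identically on $\Xi$.*

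A term whose weight vanishes on $\Xi$ can be deleted from $f$ without changing the problem.

*Proof* By (2), $F$ is a supremum of linear functions. It is thus lower semicontinuous, and $F(t^*,V^*)\le v^*$. The set $\operatorname{conv}(\mathcal Y'(x^*))$ is closed, being the sum of a compact set and a closed cone. If it did not contain $(t^*,y^*)$, there would be a linear $\lambda$ and a number $c$ with $\lambda(t^*,y^*)<c$ and $\lambda>c$ on $\mathcal Y'(x^*)$. This contradicts (6) in the limit. The point is therefore feasible, and it is optimal by Proposition 1.

For boundedness, note that $(x^p,y^p)$ is bounded and that $t^p$ is the sum of a bounded vector and some $r^p\in C$. By (3) and $L^p\le v^*$, the quantity $w(\xi)^Tr^p$ is bounded above for each $\xi\in\Xi$. Its terms are nonnegative. For non-affine $\varphi_i$, choosing $\xi$ with $w_i(\xi)>0$ therefore bounds $r_i^p$, so $t^p$ is bounded. Finally, fix $\xi$ in (2), let one $d^i$ be a signed unit vector, and let the others be zero. This bounds each entry of $V^p$. □

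## 4 An example

The following linear instance shows that a positive tolerance alone does not guarantee termination.

*Example 1* (An infinite branch) Let $\mathcal X=\Xi=[-1,1]$ and

$$
\mathcal Y(x)=\{y\in\{0,1\}:y-1\le x\le y\},\qquad f(\xi,x,y)=\xi(2y-1)-x/2 .
$$

Both values of $y$ are feasible at $x=0$, and only one is feasible elsewhere. Hence $G(0)=0$, while $G(x)=1-x/2\ge1/2$ for $x\ne0$. By Remark 2, the problem at a node $[-1,b]$ with $0<b\le1$ is

$$
\min\{|2y-1|-x/2:\ 0\le y\le1,\ y-1\le x\le by\}.
$$

Its unique solution is $(x,y)=(b/2,1/2)$, with value $-b/4$. The children are $[-1,b/2]$ and $[b/2,b]$. The second has the vertex solution $x=b$ and is discarded when processed.

No node solution has $x=0$. Unless a heuristic supplies this point, $U\ge1/2$ at all times. For $\varepsilon\le1/2$, the nodes $[-1,2^{-p}]$ are then never discarded, and the algorithm does not stop.

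Now add a variable $x_0\in[0,1]$ that appears neither in the cost nor in any other constraint. The node solutions along the branch may take $x_0=0$ and $x_0=1$ alternately, and $x_0$ is never branched on. The full sequence $(x^p)$ then diverges. Convergence of the node solutions must therefore be understood along subsequences, as in Theorem 1.

## 5 Conclusion

Under Assumptions 1–3 and with exact node solutions, the convergence of the algorithm of Detienne et al (2021) rests on three observations. One supergradient makes the node bounds valid. An inequality that is affine on each box makes them nearly exact close to a vertex. The finite length of the sides forces the node solutions towards vertices. The argument needs no continuity hypothesis on $F$ and does not use convexity of the constraints.
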